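# Safe and Stable Control via a Pointwise Residual Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Cheng, Tang and Yang on Lyapunov-guided diffusion control concerns a certificate that dissipates outside a set of volume less than $\epsilon$. It states that the certificate decays exponentially along trajectories, almost surely, up to a buffer $M\epsilon^{1/n}$. In this work, we prove this estimate with one volume comparison and one integrating factor. The proof needs no stochastic calculus or concentration inequality. On convex and other thick state spaces it keeps the full dissipation rate, gives an explicit $M$, and makes the safe set invariant for small $\epsilon$. To make $M$ independent of $\epsilon$, we spell out two conditions that the original proof uses tacitly, and we show that neither can be omitted. We also show that this uniform almost sure estimate is false in the Brownian model used in the original proof.

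## 1 Introduction

A learned Lyapunov function $V$ usually violates its dissipation inequality somewhere. Cheng, Tang and Yang [1] study this situation for their diffusion-based controller $S^2$Diff. Their Theorem 3.1, restated as Theorem C.6, assumes that dissipation at rate $\lambda$ is available outside a set $\Omega\subset\mathbb R^n$ of volume less than $\epsilon$. It concludes that there are $\lambda_1\in(0,\lambda)$ and $M>0$ such that, from every safe initial state, almost surely

$$V(x_t)\le e^{-\lambda_1t}V(x_0)+M\epsilon^{1/n}\qquad\text{for all }t\ge0. \tag{1}$$

**Trajectory-Based Method.** Almost Lyapunov theory began by comparing a given solution with a nearby well-behaved one [2]. Liu, Liberzon and Zharnitsky [3] instead measure a tube swept out along the solution. They assume a non-vanishing vector field, but need only each component of $\Omega$ to be small. Boffi et al. [4, Section 5] obtain a short argument by assuming incremental stability and measuring the set of bad initial conditions. These results have different hypotheses from the theorem of [1].

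**Martingale-Based Method.** The proof in [1], the only earlier one we know for that theorem, has two steps. The first uses a nearby good point and a quadratic lower bound on $V$ to recover dissipation outside a small ball. The second models the sampler by Brownian noise and discretizes time. It then invokes Itô's formula, a supermartingale, the Azuma–Hoeffding inequality, the Borel–Cantelli lemma and a comparison lemma.

**Contribution.** We bound the whole residual $\dot V+\lambda V$ at every state, including those near the equilibrium. No region is left for separate treatment, so the bound integrates along each sample path. The complete argument is Steps 1 and 2 of Appendix A.1, and it uses no result from the papers above. We then extend it to rough state spaces and to the Gibbs distribution that $S^2$Diff targets. Table 1 compares the approaches.

**Related Work.** The volume comparison is not new. The first step of [1] rests on it, and related estimates occur in [3, Lemma 4.3] and [4]. The form we use appears in scenario optimization, in Mohajerin Esfahani, Sutter and Lygeros [6, Lemma 3.2 and Proposition 3.8], following Kanamori and Takeda [5]. Our observation is that, applied to the residual, it makes the remaining machinery unnecessary. Our Gibbs estimate is a quantitative Laplace argument of the kind used in [7, 8]. So, Clark and Fan [9] exhibited a related failure of almost sure safety under Brownian noise.

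*Table 1: Arguments for stability with a small violation set.*

| Argument | Object estimated | Main tools |
|---|---|---|
| Liu et al. [3] | tube around a solution | tube volume, curvature bounds |
| Boffi et al. [4] | pair of solutions | ball volume, incremental stability, comparison |
| Cheng et al. [1] | discretized process | ball volume, quadratic growth, Itô, Azuma–Hoeffding, Borel–Cantelli, comparison |
| This work | residual at one point | ball volume, integrating factor |

## 2 Preliminary

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be compact, let $D=\operatorname{diam}\mathcal X>0$, and let $f:\mathcal X\times\mathcal U\to\mathbb R^n$ be Lipschitz. As in [1], states lie in $\mathcal X$. A trajectory is a locally absolutely continuous path in $\mathcal X$ with

$$\dot x_t=f(x_t,u_t)\quad\text{for almost every }t. \tag{2}$$

The certificate $V$ is $C^2$ near $\mathcal X$, vanishes at $x_\star\in\mathcal X$, and is positive elsewhere on $\mathcal X$. The safe set is $\mathcal X_s=\{x\in\mathcal X:V(x)\le c\}$. We write $\mathbb B(x,r)$ for the open ball and $z^+=\max\{z,0\}$.

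By compactness, some $B>0$ bounds $\|f\|$, $\|\nabla V\|$ and the Lipschitz constants of $f$, $V$ and $\nabla V$. In particular, $0\le V\le BD$.

**Definition 2.1 (Residual).** For $\lambda>0$, set $H(x,u)=\nabla V(x)^\top f(x,u)+\lambda V(x)$.

**Remark 2.2.** Adding and subtracting $\nabla V(y)^\top f(x,u)$ gives

$$|H(x,u)-H(y,v)|\le K_0\|x-y\|+B^2\|u-v\|,\qquad K_0=2B^2+\lambda B. \tag{3}$$

**Problem Definition.** We want to derive (1) from the following hypothesis.

> **(A)** There is a measurable $\Omega\subset\mathcal X$ with $\operatorname{Vol}(\Omega)<\epsilon$ such that $\min_{u\in\mathcal U}H(x,u)\le0$ for all $x\in\mathcal X\setminus\Omega$.

In [1] this inequality is strict, and $\Omega$ is also connected, non-self-overlapping and, in Theorem C.6, invariant. We need none of these properties. Condition (B) of [1] imposes no restriction.

**Challenges in the Statement.** In the printed theorem, $M$ is chosen after $\epsilon$. Read in that order, (1) follows from the boundedness of $V$. The accompanying claim of an $\mathcal O(\epsilon^{1/n})$ buffer asks for more: $M$ should be independent of $\epsilon$ and $\Omega$. We treat both readings, and the second leads to the question:

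> *How large can the residual be if it is positive only on a set of small volume?*

## 3 Method

This section has three parts. (a) We state what the proof in [1] uses about the policy and the state space. (b) We describe the Gibbs sampler. (c) We give the guarantees.

### 3.1 Guided Policies and Thick State Spaces

**Definition 3.1 (Guided Policy).** A possibly random policy is *guided* if it is of one of two types.

- **(P1)** Almost surely, $u_t=\pi(x_t)$ for an $L$-Lipschitz map $\pi:\mathcal X\to\mathcal U$ with $H(x,\pi(x))\le0$ on $\mathcal X\setminus\Omega$.
- **(P2)** Almost surely, $u_t$ minimizes $H(x_t,\cdot)^+$ for almost every $t$. In this case put $L=0$.

In both cases set $K=K_0+B^2L$.

Type (P1) is the diffusion-sampled policy as it enters the proof in [1]. Lipschitz continuity is assumed in Appendix C.1 there and adopted in C.2. Step 1 of that proof applies the dissipation inequality to the policy's own input outside $\Omega$.

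Type (P2) is an addition. It covers every way of maximizing the one-step stability weight $\exp(-(H^+)^2/\gamma_2)$ of [1], however discontinuous or history-dependent.

**Definition 3.2 (Thickness).** For $\kappa>0$, the set $\mathcal X$ is *$\kappa$-thick* if $\operatorname{Vol}(\mathcal X\cap\mathbb B(x,r))\ge\kappa r^n$ for all $x\in\mathcal X$ and $0<r\le D$.

This is the ball-volume estimate on which [1] relies to find a good point within distance $\mathcal O(\epsilon^{1/n})$. Every convex body is thick with $\kappa=\operatorname{Vol}(\mathcal X)/D^n$, because $x+\frac rD(\mathcal X-x)$ lies in $\mathcal X$ and within distance $r$ of $x$.

### 3.2 Sampling at Positive Temperature

A plan $u_{1:T}$ is executed by holding each input for a time $\tau$. Let $y_j$ be the state at which $u_j$ starts. The target distribution in [1, Equations (6)–(8)] has density proportional to

$$w(u_{1:T})=\prod_{j=1}^T\mathbf 1_{\{V(y_j)\le c\}}\exp\Big(-\frac{q(y_j,u_j)}{\gamma}-\frac{(H(y_j,u_j)^+)^2}{\gamma_2}\Big). \tag{4}$$

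Here $\gamma,\gamma_2>0$, and we take the cost $q$ to be measurable with $0\le q\le\bar q$. The reference measure is $\mu^{\otimes T}$, where $\mu$ is a probability measure of full support on $\mathcal U$, such as the uniform measure on a box. Plans that leave $\mathcal X$ get weight zero. A new plan is drawn when the previous one ends.

### 3.3 Theoretical Results

**Theorem 3.3 (Pathwise Safety and Stability).** *Assume (A), and let $x_0\in\mathcal X$.*

*(i) Suppose the policy is guided and $\mathcal X$ is $\kappa$-thick. Then (1) holds almost surely for every $\lambda_1\in(0,\lambda]$, with*
$$M=\frac{K}{\lambda\kappa^{1/n}}.$$
*If $\epsilon\le\operatorname{Vol}(\mathcal X)$, then almost surely*
$$V(x_t)\le e^{-\lambda t}V(x_0)+(1-e^{-\lambda t})M\epsilon^{1/n}\qquad\text{for all }t\ge0. \tag{5}$$
*If moreover $M\epsilon^{1/n}\le c$, trajectories starting in $\mathcal X_s$ almost surely never leave it.*

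*(ii) Suppose the policy is guided, $\mathcal X$ is the closure of its interior, and $x_\star$ is an interior point. Choose $R,\nu>0$ with $\mathbb B(x_\star,2R)\subset\mathcal X$ and $V\ge\nu$ on $\mathcal X\setminus\mathbb B(x_\star,R)$. Then (1) holds almost surely for every $\lambda_1\in(0,\lambda)$, with $M$ depending only on $\mathcal X,R,\nu,B,L,\lambda,\lambda_1$.*

*(iii) For any compact $\mathcal X$, any policy and any $\lambda_1\in(0,\lambda)$, (1) holds with $M=BD\epsilon^{-1/n}$.*

**Connection to the Original Theorem.** Part (iii) is the statement of [1] in its printed quantifier order, with no added hypothesis. Part (i) is the uniform statement under the conditions that the original proof uses, and it loses nothing in the rate. Part (ii) shows that the slack $\lambda_1<\lambda$ allowed in [1] can replace thickness, so that even arbitrary cusps are permitted. The proof is in Appendix A.1.

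The next result is not needed for Theorem 3.3. It shows that the same two steps apply directly to (4), without assuming (P1) or (P2).

**Proposition 3.4 (Guarantee for Gibbs Samples).** *Assume (A) with $\epsilon\le\operatorname{Vol}(\mathcal X)$. Let $\mathcal X$ be $\kappa$-thick, with $\mathcal X_s$ in its interior, and let $x_0\in\mathcal X_s$. Put*
$$a=K_0(\epsilon/\kappa)^{1/n},\qquad C=1+2\sqrt{T+1},\qquad\theta=\inf_{u\in\mathcal U}\mu\big(\mathbb B(u,a/B^2)\big).$$
*Suppose $\tau\le a/(K_0B)$ and $Ca\le\lambda c$. Then $\theta>0$, and the following hold with $M=CK_0/(\lambda\kappa^{1/n})$.*

*(a) With exact draws from (4), safety and the inequality in (5) hold throughout the first $N$ plans with probability at least*
$$1-N\theta^{-T}\exp\big(T\bar q/\gamma-4a^2/\gamma_2\big).$$

*(b) If each plan is redrawn until $\max_jH(y_j,u_j)\le(C-1)a$, then almost surely every redrawing terminates, and safety and (5) hold for all time.*

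The proof is in Appendix A.2.

## 4 Ablation Study

We test the conditions of the uniform statement through three questions. In each example $\Omega$ is a connected invariant null set, so (A) holds for every $\epsilon>0$, even with strict inequality.

(1) *Can $\mathcal X$ be an arbitrary compact set?* No. Take $\mathcal X=\Omega=[-1,1]\times\{0\}\subset\mathbb R^2$, $f=0$ and $V=\|x\|^2$. Every policy is guided and every trajectory is constant. Letting $t\to\infty$ in (1) forces $M\ge V(x_0)\epsilon^{-1/2}$.

(2) *Can the condition on the policy be dropped?* No. Take
$$\mathcal X=[-1,1],\quad\mathcal U=[0,4],\quad f(x,u)=-x+ux(1-x^2),\quad V=x^2,$$
with $\lambda=1$, $c=3/4$ and $x_0=1/2$. Then $\min_uH(x,u)=-x^2$, so we may take $\Omega=\{0\}$. A path that reaches $3/4$ violates (1) whenever $M\epsilon<5/16$.

On $[1/2,3/4]$, inputs in $[3,4]$ give $f\ge5/32$, so they reach $3/4$ before time $2$. With $T=1$ and uniform $\mu$, the sampler (4) draws the finitely many such inputs required with positive probability, for any $\gamma_2,\tau>0$. Hence the redrawing in Proposition 3.4(b) cannot be omitted.

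(3) *Does the uniform almost sure bound survive Brownian noise?* No. The theorem in [1] is stated for (2), but its proof passes to the model
$$dx_t=f(x_t,u_t)\,dt+\gamma_2\Sigma(x_t)\,dW_t,\qquad\tfrac{\gamma_2^2}{2}\operatorname{tr}(\Sigma^\top\nabla^2V\,\Sigma)\le\eta V,$$
with $\eta$ small. In the preceding example, choose the guided policy $\pi=0$ and $\Sigma(x)=x(1-x^2)$. The trace condition holds with $\eta=\gamma_2^2$.

A scalar diffusion with smooth coefficients and non-vanishing noise on a compact interval, started inside it, exits through each endpoint with positive probability [10, Section 5.5]. Applying this to $[1/4,3/4]$ shows that (1) fails with positive probability whenever $M\epsilon<5/16$, however small $\gamma_2>0$ is. The gap in [1] is the passage from concentration of a sum of increments to the sign of each increment.

In this model the bound does hold in expectation. Assume the hypotheses of (5), with an adapted policy, bounded $\Sigma$, paths in $\mathcal X$ and $\lambda_1=\lambda-\eta>0$. By Itô's formula and (7) below, $e^{\lambda_1t}V(x_t)$ has drift at most $e^{\lambda_1t}\lambda M\epsilon^{1/n}$. The stochastic integral has mean zero, so
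$$\mathbb E\,V(x_t)\le e^{-\lambda_1t}V(x_0)+(\lambda/\lambda_1)M\epsilon^{1/n}.$$

## 5 Conclusion

The guarantee for $S^2$Diff follows from a deterministic fact: a Lipschitz residual cannot be large at one point without being positive on a ball around it. Integrating the resulting bound gives stability and safety together. One limitation remains: we do not quantify how closely a finite Monte Carlo denoiser approximates (4). The test in Proposition 3.4(b), however, certifies a plan regardless of how it was produced.

## Appendix A Theoretical Guarantees

### A.1 Almost Sure Guarantees

**Proof of Theorem 3.3(i).** If $\epsilon>\operatorname{Vol}(\mathcal X)$, then $\epsilon>\kappa D^n$, so $M\epsilon^{1/n}\ge BD\ge V$ and (1) holds. Assume from now on that $\epsilon\le\operatorname{Vol}(\mathcal X)$.

Fix an outcome in the probability-one event of Definition 3.1. Put $g(x)=H(x,\pi(x))$ in case (P1), and $g(x)=\min_uH(x,u)$ in case (P2). In both cases $g$ is $K$-Lipschitz by (3), $g\le0$ outside $\Omega$, and $H(x_t,u_t)\le g(x_t)^+$ for almost every $t$.

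**Step 1. Volume comparison.** Suppose $g(x)>0$, and let $r=g(x)/K$. Then $g>0$ on $\mathcal X\cap\mathbb B(x,r)$, so this set lies in $\Omega$ and

$$\operatorname{Vol}(\mathcal X\cap\mathbb B(x,r))<\epsilon. \tag{6}$$

In particular the set is not all of $\mathcal X$, so $r\le D$. Thickness now gives $\kappa r^n<\epsilon$. Therefore

$$g^+\le K(\epsilon/\kappa)^{1/n}=\lambda M\epsilon^{1/n}\quad\text{on }\mathcal X. \tag{7}$$

**Step 2. Integration.** For almost every $t$,

$$\frac{d}{dt}\big(e^{\lambda t}V(x_t)\big)=e^{\lambda t}H(x_t,u_t)\le\lambda e^{\lambda t}M\epsilon^{1/n}.$$

Integrating over $[0,t]$ gives (5), and hence (1). The right side of (5) is a convex combination of $V(x_0)$ and $M\epsilon^{1/n}$, so it is at most $c$ when both are. ∎

**Proof of Theorem 3.3(ii).** Put
$$s=\min\{R,(\lambda-\lambda_1)\nu/K\},\qquad\epsilon_0=\inf_{x\in\mathcal X}\operatorname{Vol}(\mathcal X\cap\mathbb B(x,s)).$$
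Cover $\mathcal X$ by finitely many balls of radius $s/2$ centred in $\mathcal X$. Each meets $\mathcal X$ in positive volume, and every $\mathbb B(x,s)$ with $x\in\mathcal X$ contains one of them. Thus $\epsilon_0>0$. With $\omega_n$ the volume of the unit ball, set
$$M=\max\big\{K/(\lambda_1\omega_n^{1/n}),\ BD\epsilon_0^{-1/n}\big\}.$$

If $\epsilon>\epsilon_0$, then (1) follows from $V\le BD$. Otherwise, take $g$, $x$ and $r$ as in Step 1. Inequality (6) did not use thickness, and it forces $r<s$. There are two cases.

- If $\|x-x_\star\|\ge R$, then $g(x)<Ks\le(\lambda-\lambda_1)V(x)$.
- If $\|x-x_\star\|<R$, then $\mathbb B(x,r)\subset\mathcal X$. So (6) gives $\omega_nr^n<\epsilon$, and $g(x)\le\lambda_1M\epsilon^{1/n}$.

Hence $g^+\le(\lambda-\lambda_1)V+\lambda_1M\epsilon^{1/n}$ on $\mathcal X$. Along a trajectory this yields $\dot V+\lambda_1V\le\lambda_1M\epsilon^{1/n}$ almost everywhere, and Step 2 applies with $\lambda_1$ in place of $\lambda$. ∎

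**Proof of Theorem 3.3(iii).** Every path in $\mathcal X$ satisfies $V(x_t)\le BD=M\epsilon^{1/n}$. ∎

### A.2 Analysis of the Gibbs Sampler

**Proof of Proposition 3.4.** The covering argument used for $\epsilon_0$, applied to $\mathcal U$ and $\mu$, gives $\theta>0$. Call a plan *acceptable* if $H(y_j,u_j)\le(C-1)a$ for all $j$.

**Step 1. Acceptable plans are safe.** Suppose $y_j\in\mathcal X_s$ and $H(y_j,u_j)\le(C-1)a$. While $u_j$ is held, the state moves by at most $B\tau$. By (3),
$$H(x_t,u_j)\le(C-1)a+K_0B\tau\le Ca=\lambda M\epsilon^{1/n}\le\lambda c.$$
Step 2 of Appendix A.1 keeps the state in $\mathcal X_s$. This is a compact subset of the interior of $\mathcal X$, so the solution exists for the whole hold. By induction, safety and (5) hold as long as the executed plans are acceptable.

**Step 2. Acceptable plans are likely.** Start from any safe state. Inequality (7), for $g=\min_uH$, gives $\min_uH(y,u)\le a$ at every $y\in\mathcal X$. By (3), every input within $a/B^2$ of a minimizer has $H(y,u)\le2a$. These inputs have $\mu$-measure at least $\theta$.

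Choose $u_1,\dots,u_T$ successively with $H(y_j,u_j)\le2a$. Since $2\le C-1$, these plans are acceptable and stay safe. By Fubini's theorem they have measure at least $\theta^T$. Their total weight, and hence the normalizing constant of (4), is at least
$$\theta^T\exp\big(-T\bar q/\gamma-4Ta^2/\gamma_2\big).$$

Every unacceptable plan has $w\le\exp(-4(T+1)a^2/\gamma_2)$. A draw is therefore unacceptable with probability at most $\theta^{-T}\exp(T\bar q/\gamma-4a^2/\gamma_2)$. Summing over the index of the first unacceptable plan proves (a).

Acceptable plans have positive probability from every safe state, so each of the countably many redrawings terminates almost surely. Step 1 then proves (b). ∎
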